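# Node Gates Limit the Filter Height of Stable Graph Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorems of Ruiz, Gama and Ribeiro for graph recurrent neural networks (GRNNs) assume a state filter of height one. We ask how far this assumption can be relaxed when the state has several features and height is measured in the best feature basis. Graphs are undirected with shift operators of norm at most one, and stability is required for all bounded inputs and admissible gate networks. For node gates and a linear or tanh state activation, the limit on graphs with real weights is exactly 2: some filter of height 2 is stable on all of them, and every higher filter is exponentially unstable on one. For the linear activation we also treat smaller graph classes. With nonnegative weights, the limit lies between 2 and 6 on the frequency band $[-1/2,1/2]$ and is infinite on the full band. Under any subexponential bound on neighborhood growth that admits cycles, it is $\Theta(\sqrt K)$ for $K$ filter taps. Consequently, stability on all graphs up to any given size does not imply stability on larger graphs, even for five taps.

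## I. Introduction

GRNNs process sequences of graph signals by updating a hidden state with graph filters. Ruiz, Gama and Ribeiro [1] equip them with time, node and edge gates. Building on [2], they bound the first-order effect of a graph perturbation of size $\varepsilon$ after $t$ steps by $O(t^4\varepsilon)$. Their theorems concern one state feature and assume that the state filter has height one [1, AS1].

With one feature, a larger height already causes exponential growth on a single node. With several features, as in the experiments of [1], the frequency response is a matrix, and a matrix of large norm can have small powers. The height assumption might therefore be far stronger than stability requires. We show that the answer depends on the gating strategy and on the class of graphs.

For a linear state activation, time gates put no limit on the height. Node gates limit it to exactly 2, whatever the numbers of features and taps (Section III). The reason is that node gates allow one fixed graph to imitate an arbitrary periodic sequence of graphs. Restricting the signs of the weights or the growth of neighborhoods restricts this imitation and changes the limit (Section IV). Table I collects the results.

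**Table I.** Supremum of the height over stable state filters, for a linear state activation. All finite upper bounds, and the lower bounds equal to 2, also hold for tanh.

| Gates | Undirected graphs | Frequency band | Limit |
|---|---|---|---|
| none or time | real weights | $[-1,1]$ | $\infty$ |
| node | real weights | $[-1,1]$ | exactly $2$ |
| node | nonnegative weights | $[-1/2,1/2]$ | between $2$ and $6$ |
| node | nonnegative weights | $[-1,1]$ | $\infty$ |
| node | subexponential growth, cycles included | $[-1,1]$ | between $\sqrt K$ and $2\sqrt{2K-1}$ |

Earlier work gives sufficient conditions for stability. Marino, Pacchierotti and Robuffo Giordano [3] derive norm conditions for gated GRNNs, and contraction conditions for ordinary recurrent networks appear in [4], [5]. For switched linear systems, our height is the ellipsoid bound on the joint spectral radius. That bound can be wrong by a factor that grows with the dimension [6], [7], so it gives no converse independent of the number of features. Scaled norm tests do become exact against operator-valued perturbations [8], [9], and Lemma 1 below is a version of this known principle. A node gate is much more restricted, since it is memoryless, diagonal, nonnegative and shared by all features. To our knowledge, the converses for such gates and their dependence on the graph class are new.

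Section II sets up the model, Sections III and IV state the results, and Section V concludes. The main proofs are in the appendices.

## II. Gated GRNNs and Filter Height

### A. Architecture

Let $\mathcal S$ be the class of real symmetric matrices $S$, of any size $N$, with spectral norm $\|S\|\le1$. These are our graph shift operators. Negative weights are allowed, as they are in [1]. A *state bank* with $K$ taps and $H$ features is a matrix polynomial

$$B(\lambda)=\sum_{k=0}^{K-1}\lambda^kB_k,\qquad B_k\in\mathbb R^{H\times H}.$$

It acts on $\mathbb R^N\otimes\mathbb R^H$ as $B(S)=\sum_kS^k\otimes B_k$. For an operator $M$ on nodes, we abbreviate $M\otimes I_H$ to $M$. The gated GRNN of [1], in vectorized form, is

$$z_t=\sigma\big(\hat D_tA(S)x_t+D_tB(S)z_{t-1}\big),\tag{1}$$

where $A$ is an input bank and $\sigma$ acts entrywise.

Node gates $\hat D_t,D_t$ are diagonal $N\times N$ matrices with entries in $[0,1]$. Each is produced by a separate ungated GRNN that reads the input, followed by a graph filter and a sigmoid. Time gates are multiples of the identity, produced in the same way with a linear functional in place of the last filter.

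**Assumption 1.** The activation $\sigma$ is nondecreasing and 1-Lipschitz, with $\sigma(0)=0$ and $\sigma'(0)=1$.

**Assumption 2.** The gate networks have 1-Lipschitz activations that vanish at zero. Their state banks have norm at most one on $[-1,1]$.

**Assumption 3.** All initial states are zero, and $\|x_t\|\le1$.

These assumptions are in force throughout. The first covers tanh and the identity. By a *linear state activation* we mean that $\sigma$ is the identity; the gate networks may still be nonlinear.

### B. Filter height

A change of feature basis commutes with the gates. For a linear state activation it gives an equivalent network, yet it can inflate $\|B(\lambda)\|$ arbitrarily. We remove this effect.

**Definition 1 (Height).** For a compact interval $I\subseteq[-1,1]$, let

$$h_I(B)=\inf_{T\in GL_H(\mathbb R)}\ \max_{\lambda\in I}\|TB(\lambda)T^{-1}\|,\qquad h(B)=h_{[-1,1]}(B).$$

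The condition $h(B)<r$ asks for $Q\succ0$ with $B(\lambda)^{\mathsf T}QB(\lambda)\prec r^2Q$ on $[-1,1]$. This is a convex feasibility problem.

### C. Stability

A *completion* of $B$ is a choice of input bank, with any number of input features, and of gate networks. Let $z_t$ and $\tilde z_t$ be the states produced by the same network and input on $S$ and $\tilde S$.

**Definition 2 (Stability and instability).** The bank $B$ is *stable on* $\mathcal C\subseteq\mathcal S$ if, for every $N$ and every completion, there is a constant $c$ such that

$$\|z_t-\tilde z_t\|\le c\,t^4\|S-\tilde S\|\tag{2}$$

for all $t$, all inputs and all $N$-node $S,\tilde S\in\mathcal C$. It is *exponentially unstable on* $S$ if there are a completion, an input and constants $c>0$, $\beta>1$ such that, for $\tilde S=(1-2\varepsilon)S$,

$$\lim_{\varepsilon\downarrow0}\frac{\|z_t-\tilde z_t\|}{\varepsilon}\ge c\beta^t\quad\text{for all }t\ge1.\tag{3}$$

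The perturbation in (3) is the relative perturbation $E=-\varepsilon I$ of [1], which has no eigenvector misalignment. Our unstable examples have $z_t=0$, so relabeling the nodes does not reduce the error.

Write $\rho$ for the spectral radius. The joint spectral radius of a bounded set $\mathcal M$ of matrices is

$$\operatorname{jsr}\mathcal M=\lim_{t\to\infty}\sup_{M_s\in\mathcal M}\|M_t\cdots M_1\|^{1/t}=\sup_{t\ge1}\ \sup_{M_s\in\mathcal M}\rho(M_t\cdots M_1)^{1/t}.\tag{4}$$

The second equality is the Berger–Wang theorem [10]. Define

$$g(B,S)=\operatorname{jsr}\{DB(S):D\text{ a node gate}\}.$$

By (4), the condition $g(B,S)>1$ survives small changes of $S$.

**Proposition 1.**

(a) If $S$ has no zero row and $g(B,S)>1$, then $B$ with node gates is exponentially unstable on $S$.

(b) Suppose the products $D_tB(S)\cdots D_1B(S)$ are bounded uniformly over $t$, over $S\in\mathcal C$ and over gates of the given type. Then $B$ is stable on $\mathcal C$ for the linear state activation. If the bound holds for all diagonal $NH\times NH$ matrices $D_s$ with entries in $[0,1]$, then $B$ is stable for every $\sigma$ in Assumption 1.

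*Proof.* See Appendix A. ∎

## III. Stability on All Graphs

### A. Time gating

Time gates commute with $B(S)$, so the eigenvalues of the frequency response control the products.

**Proposition 2.** Consider a linear state activation with time gates or no gates. If $\rho(B(\lambda))<1$ on $[-1,1]$, then $B$ is stable on $\mathcal S$. Such banks can have arbitrarily large height.

*Proof.* Cauchy's formula on the unit circle bounds $B(\lambda)^t$ uniformly in $t$ and $\lambda$, so Proposition 1(b) applies. The bank

$$B(\lambda)=r\begin{pmatrix}\lambda&-\lambda^2\\1&-\lambda\end{pmatrix},\qquad r>0,\tag{5}$$

satisfies $B(\lambda)^2=0$, while $h(B)\ge\rho(B(1)B(-1))^{1/2}=2r$. ∎

### B. Node gating

Node gates move energy between frequencies, and this makes a bound on the height necessary. Let $\omega(M)=\max\{|x^*Mx|:x\in\mathbb C^H,\ \|x\|=1\}$ be the numerical radius.

**Theorem 1 (The limit is 2).** Consider node gates. Every bank satisfies

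$$\tfrac12h(B)\le\sup_{S\in\mathcal S}g(B,S)\le h(B).\tag{6}$$

Moreover:

(a) If $h(B)>2$, then $B$ is exponentially unstable on some $S\in\mathcal S$.

(b) If $\omega(B(\lambda))\le1$ on $[-1,1]$, then $B$ is stable on $\mathcal S$. This holds for the following bank of height 2:

$$B^\star(\lambda)=\begin{pmatrix}0&1+\lambda\\1-\lambda&0\end{pmatrix}.$$

*Proof.* See Appendix B. ∎

Part (b) weakens the norm assumption to a numerical radius assumption, which admits heights up to 2. Part (a) shows that no hypothesis guaranteeing stability on $\mathcal S$ can admit a higher bank. Both ends of (6) are attained, by $B^\star$ and by scalar banks respectively. Thus a convex problem determines the worst growth rate over all graphs and gate sequences within a factor of two.

The bank (5) shows how much the two strategies differ. With time gates and a linear activation, it erases its state in two steps. With node gates, it is exponentially unstable on some graph as soon as $r>1$.

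## IV. Stability on Restricted Graph Classes

The graphs built for Theorem 1 may be signed, dense and large. We now examine which of these properties matter.

### A. Nonnegative weights

Let $\mathcal S_+$ consist of the entrywise nonnegative members of $\mathcal S$. It contains all symmetrically normalized adjacency matrices.

**Theorem 2 (Nonnegative graphs).** Consider node gates.

(a) If $h_{[-1/2,1/2]}(B)>6$, then $B$ is exponentially unstable on the normalized adjacency matrix of a simple, unweighted, regular graph.

(b) For the linear state activation, there are banks with arbitrarily large $h(B)$ that are stable on $\mathcal S_+$.

*Proof.* See Appendix C. ∎

Unweighted graphs therefore impose a universal limit in the middle of the spectrum, and by (b) some restriction on the band is needed. The constant in (a) cannot be less than 2. Indeed, $B^\star(4\lambda^3-3\lambda)$ is stable by Theorem 1(b) and has height 2 on $[-1/2,1/2]$.

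### B. Subexponential growth

Call $f:\mathbb N\to[1,\infty)$ *subexponential* if $f(s)^{1/s}\to1$. Let $\mathcal S_f$ consist of the $S\in\mathcal S$ in which every $s$-hop neighborhood has at most $f(s)$ nodes, for all $s$. Suitable choices of $f$ cover all lattices of a given dimension together with all graphs up to a given size.

**Theorem 3 (Subexponential growth).** Consider node gates and $K\ge2$ taps.

(a) If $h(B)>2\sqrt{2K-1}$, then $B$ is exponentially unstable on the normalized adjacency matrix of every cycle with at least $2K-1$ nodes.

(b) Let the state activation be linear and let $f$ be subexponential. For every $0<r<\sqrt K$, some bank with $h(B)=r$ is stable on $\mathcal S_f$. The same holds with $h_{[-1/2,1/2]}(B)=r$ for $0<r<\sqrt{m_K}$, where $m_K=(1/3+o(1))K$ does not depend on $f$. The number of features depends on $f$, $K$ and $r$.

*Proof.* See Appendix D. ∎

A node-gated GRNN can be run on graphs of any size with the same parameters. Its stability need not transfer with them.

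**Corollary 1.** Consider node gates and a linear state activation. For every subexponential $f$, some five-tap bank is stable on $\mathcal S_f$ and exponentially unstable on a graph in $\mathcal S$. With a larger number of taps, independent of $f$, the latter graph can be taken unweighted and regular.

*Proof.* Since $\sqrt5>2$, the first claim follows from Theorems 3(b) and 1(a). For the second, choose $K$ with $m_K>36$ and use Theorem 2(a). ∎

**Remark 1.** These are worst-case statements about a state bank. A particular trained gate network may never produce the destabilizing gates. The unstable banks violate the height assumption of [1], so they do not contradict its theorems.

## V. Conclusions

For node-gated GRNNs with linear or tanh states on all undirected graphs with real weights, the height assumption can be relaxed by exactly a factor of two. For linear states, the permitted factor is of order $\sqrt K$ on subexponential growth classes containing the cycles, and it is unbounded with time gates. The best constant and the widest band in Theorem 2(a) remain open. Edge gates and directed graphs are not treated here.

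## Appendix A: Proof of Proposition 1

**(a)** By (4), there is a periodic sequence $D_2,D_3,\dots$ such that the product $M$ of the matrices $D_sB(S)$ over one period has $\rho(M)>1$. By continuity, we may take all gate values in $(0,1)$.

Use $2H+2$ input features, $x=(x^a,x^b,x^c,x^d)$, where $x^a$ and $x^b$ have $H$ features each. Set $A(S)x=(x^a+Sx^b)/\sqrt2$. Give the gate networks zero state banks and no graph shifts, so that their outputs are $\operatorname{sigmoid}(\gamma x^c_t)$ and $\operatorname{sigmoid}(\gamma x^d_t)$. For large $\gamma$, small inputs produce any prescribed finite collection of gates with values in $(0,1)$. These gates do not depend on the graph.

Take $x_1^b=u$ and $x_1^a=-Su$ for a small vector $u$, and $x_t^a=x_t^b=0$ for $t>1$. Then $z_t=0$ for all $t$. Since $\sigma'(0)=1$,

$$\tilde z_t=-\sqrt2\,\varepsilon\,D_tB(S)\cdots D_2B(S)\,\hat D_1Su+o(\varepsilon).$$

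As $\hat D_1$ and $u$ vary, the vectors $\hat D_1Su$ span $\mathbb R^{NH}$. To see this, subtract two input gates that differ only at node $i$, and use that row $i$ of $S$ is nonzero.

Hence one of these vectors is not annihilated by a dominant left eigenvector of $M$. This gives (3) after each full period. It then holds at intermediate times, because one step increases norms by at most $\|B(S)\|$.

**(b)** We follow the recursion of [1], using the product bound in place of the norm bound. Put $\delta=\|S-\tilde S\|$, and let $c$ denote constants independent of $t$.

For any vectors $a,b$, we have $\sigma(a)-\sigma(b)=\Theta(a-b)$ with $\Theta$ diagonal and entries in $[0,1]$. In the linear case $\Theta=I$. In both cases, products of the matrices $\Theta_sD_sB(S)$ are uniformly bounded by hypothesis. Taking $b=0$ and unrolling (1) gives $\|z_t\|,\|\tilde z_t\|\le ct$. Next,

$$z_t-\tilde z_t=\Theta_t\big(D_tB(S)(z_{t-1}-\tilde z_{t-1})+p_t\big),\qquad\|p_t\|\le ct(\delta+\gamma_t),$$

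where $\gamma_t$ is the largest difference between corresponding gates up to time $t$. Unrolling gives $\|z_t-\tilde z_t\|\le ct^2(\delta+\gamma_t)$.

The gate networks are ungated, and their products have norm at most one by Assumption 2. The same computation bounds their states by $ct$ and their state differences by $ct^2\delta$. Hence $\gamma_t\le ct^2\delta$, and (2) follows. ∎

## Appendix B: Proof of Theorem 1

The first lemma shows that the height is attained as a growth rate when the graph may change at every step. It is a form of the duality in [8], [9].

**Lemma 1.** For every compact interval $I$ there is an $m$ such that

$$\operatorname{jsr}\{B(S'):S'\in\mathbb R^{m\times m}\text{ symmetric with spectrum in }I\}\ge h_I(B).$$

*Proof.* We may assume $r=h_I(B)>0$. Consider the compact convex hull of the matrices

$$B(\lambda)ww^{\mathsf T}B(\lambda)^{\mathsf T}-r^2ww^{\mathsf T},\qquad\lambda\in I,\ \|w\|=1.$$

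Suppose it misses the positive semidefinite cone. Separation then gives $Q\succeq0$ whose trace pairing with the hull is strictly negative. By compactness we may take $Q\succ0$. Then $T=Q^{1/2}$ gives $h_I(B)<r$, a contradiction.

So there are $\lambda_1,\dots,\lambda_m\in I$ and vectors $w_j$, not all zero, with $V^{\mathsf T}V\succeq r^2W^{\mathsf T}W$. Here $W$ has rows $w_j^{\mathsf T}$ and $V$ has rows $(B(\lambda_j)w_j)^{\mathsf T}$. The map $Vx\mapsto rWx$ extends to a contraction $O$ of $\mathbb R^m$. With $\Lambda=\operatorname{diag}(\lambda_j)$ and $w=\sum_je_j\otimes w_j$, this says

$$OB(\Lambda)w=rw.$$

A real contraction is a convex combination of orthogonal matrices. Expanding $(OB(\Lambda))^t$ therefore gives orthogonal $O_1,\dots,O_t$ with $\|O_tB(\Lambda)\cdots O_1B(\Lambda)\|\ge r^t$. Put $R_1=I$, $R_s=O_{s-1}\cdots O_1$ and $S_s=R_s^{\mathsf T}\Lambda R_s$. The product $B(S_t)\cdots B(S_1)$ has the same norm. ∎

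The second lemma stores several graphs in one and selects among them with node gates.

**Lemma 2.** Let $S_a$, $a\in\mathbb F_2^n$, be symmetric matrices of equal size. Let $S$ have blocks

$$S_{xy}=2^{-n}\sum_a(-1)^{a\cdot(x+y)}S_a,\qquad x,y\in\mathbb F_2^n.$$

Then $\|S\|=\max_a\|S_a\|$ and $g(B,S)\ge\frac12\operatorname{jsr}\{B(S_a)\}$. The inequality holds even if gates must be constant on each block of nodes.

*Proof.* The Walsh vectors $\chi_a(x)=2^{-n/2}(-1)^{a\cdot x}$ form an orthonormal basis, and $S=\sum_a\chi_a\chi_a^{\mathsf T}\otimes S_a$. This gives the norm and the identity

$$B(S)(\chi_a\otimes z)=\chi_a\otimes B(S_a)z.$$

Multiplying block $x$ by the sign $(-1)^{(a+b)\cdot x}$ sends $\chi_a\otimes z$ to $\chi_b\otimes z$. Every product $B(S_{a_t})\cdots B(S_{a_1})$ is thus reproduced on $S$ by gates with values $\pm1$.

Each such gate is a difference of two gates with values in $\{0,1\}$. Expanding gives $2^t$ node-gated products, and one of them has at least $2^{-t}$ times the norm of the original. ∎

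**Proof of (6) and (a).** The upper bound in (6) holds because $I\otimes T$ commutes with node gates and $B(S)$ is orthogonally equivalent, through a change of node basis, to a direct sum of matrices $B(\lambda)$.

For the lower bound, take $r<h(B)$. Lemma 1 and (4) give finitely many $S_a\in\mathcal S$ with $\operatorname{jsr}\{B(S_a)\}>r$. Pad the list with zero matrices and apply Lemma 2. This yields $S\in\mathcal S$ with $g(B,S)>r/2$.

If $h(B)>2$, take $r=2$. Replace $S$ by an invertible matrix $(1-\eta)S+\eta I$ with $\eta>0$ small, and apply Proposition 1(a).

**Proof of (b).** We use the energy argument of the classical circle criterion; compare also the power inequality for the numerical radius [11]. The direct sum decomposition shows that $M=B(S)$ has $\omega(M)\le1$. For real vectors $y_0,\dots,y_t$, put $y(\theta)=\sum_se^{\mathrm is\theta}y_s$. Averaging $\operatorname{Re}\,e^{\mathrm i\theta}y(\theta)^*My(\theta)\le\|y(\theta)\|^2$ over $\theta$ gives

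$$\sum_{s=1}^ty_s^{\mathsf T}My_{s-1}\le\sum_{s=0}^t\|y_s\|^2.\tag{7}$$

Let $u_s=D_sMu_{s-1}$ with $0\preceq D_s\preceq I$. Since $D_s^2\preceq D_s$, we have $\|u_s\|^2\le u_s^{\mathsf T}Mu_{s-1}$. Apply (7) to $u_0,\dots,u_{t-1},u_t/2$ and cancel the common terms:

$$\tfrac12\|u_t\|^2\le\|u_0\|^2+\tfrac14\|u_t\|^2.$$

All products therefore have norm at most 2, and Proposition 1(b) applies.

Finally, $|x^*B^\star(\lambda)x|\le2|x_1||x_2|\le\|x\|^2$. Also $\|B^\star(\lambda)\|\le2$ and $\rho(B^\star(1)B^\star(-1))=4$, so $h(B^\star)=2$. ∎

## Appendix C: Proof of Theorem 2

### A. Instability on an unweighted graph

We first reduce the number of graphs in Lemma 2 to three. The resulting four-block operator can then be embedded in a nonnegative one.

**Step 1: three graphs suffice.** For symmetric $S'$, put $\Delta(S')=(B(S')-B(0))/2$, where $0$ is the zero matrix of the same size. Then

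$$\tfrac13B(S')=\tfrac23\Delta(S')+\tfrac13B(0).$$

By Lemma 1 and convexity, for some $m$ the set consisting of $B(0)$ and all $\Delta(S')$, with $S'$ of size $m$ and $\|S'\|\le1/2$, has joint spectral radius above 2. By (4), some word $M$ of length $p$ in these letters has $\rho(M)>2^p$.

Let $S'_0,\dots,S'_{n-1}$ be the arguments of the $\Delta$ letters, in order of application. By continuity we may assume $\|S'_j\|<1/2$. By squaring $M$ we may assume that $n$ is even.

We claim that there are symmetric $X,Y$ of a common size $d\ge2$, with norms below $1/2$, such that

$$\operatorname{jsr}\{B(X),B(Y),B(0)\}>2.\tag{8}$$

If $n=0$, take $X=Y=0$. Otherwise, place a copy of $\mathbb R^m$, called a cell, at each integer. With $b_j=(e_j+e_{j+1})/\sqrt2$, set

$$X=\sum_{j\text{ even}}b_jb_j^{\mathsf T}\otimes S'_{j\bmod n},\qquad Y=\sum_{j\text{ odd}}b_jb_j^{\mathsf T}\otimes S'_{j\bmod n}.$$

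The $b_j$ of equal parity are orthonormal. Hence both norms are below $1/2$, and

$$B(X)=B(0)+2\sum_{j\text{ even}}b_jb_j^{\mathsf T}\otimes\Delta(S'_{j\bmod n}).$$

Thus $B(X)$ moves a signal by at most one cell, and its block from an even cell $j$ to cell $j+1$ is $\Delta(S'_{j\bmod n})$. The same holds for $B(Y)$ and odd $j$.

Replace the $\Delta$ letters of $M$ alternately by $B(X)$ and $B(Y)$, starting with $B(X)$. The resulting product $\Pi$ moves signals by at most $n$ cells, and its block from cell $0$ to cell $n$ is $M$.

Group the cells into consecutive sets of $n$. Then $\Pi$ is block tridiagonal and Toeplitz, with blocks $\Pi_{-1},\Pi_0,\Pi_1$. The forward block $\Pi_1$ connects cell $j$ to cell $n+i$ only when $i\le j$. It is therefore block triangular with $M$ on its diagonal, so $\rho(\Pi_1)>2^p$.

Let $\Pi(\zeta)=\zeta^{-1}\Pi_{-1}+\Pi_0+\zeta\Pi_1$. The coefficient of $\zeta^k$ in $\operatorname{tr}\Pi(\zeta)^k$ is $\operatorname{tr}\Pi_1^k$. Consequently,

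$$\rho(\Pi_1)=\limsup_k|\operatorname{tr}\Pi_1^k|^{1/k}\le\max_{|\zeta|=1}\rho(\Pi(\zeta)).$$

By continuity, $\rho(\Pi(\zeta))>2^p$ at an $L$-th root of unity for some $L\ge3$. Define $X$ and $Y$ by the same formulas on a ring of $nL$ cells. The product becomes block circulant with $\Pi(\zeta)$ as one of its Fourier blocks, which proves (8).

Apply Lemma 2 to $(X,Y,0,0)$. We obtain a $4\times4$ block matrix $S^0=(C_{xy}/4)$, where $C_{xy}=C_{yx}=\pm X\pm Y$ is symmetric with norm below one. Gates constant on the four blocks give growth rate above one on $S^0$.

**Step 2: nonnegative weights.** We represent vectors by linear functions on a sphere, a finite analogue of the standard representation of contractions by Gaussian noise operators. Choose an integer $\nu\ge1$ with

$$\alpha:=\frac{\nu}{\nu+d-1}\ge\max_{x,y}\|C_{xy}\|.$$

By Seymour and Zaslavsky [12], the unit sphere of $\mathbb R^d$ has a finite subset $\Omega$ on which every polynomial of degree at most $\nu+1$ has the same average as on the sphere. For a symmetric orthogonal matrix $O$, define

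$$P^O(u,v)=c\,(1+u^{\mathsf T}Ov)^\nu,\qquad u,v\in\Omega.$$

This matrix is symmetric and nonnegative. Its row sums are equal by rotation invariance, and we choose $c$ to make them one.

Under the spherical measure weighted by $(1+s)^\nu$, where $s=u^{\mathsf T}Ov$, the variable $(1+s)/2$ has law $\operatorname{Beta}(\nu+\frac{d-1}2,\frac{d-1}2)$. So $s$ has mean $\alpha$, and symmetry around $Ou$ gives $\sum_vP^O(u,v)v=\alpha Ou$.

Define $J:\mathbb R^d\to\mathbb R^\Omega$ by $(Ja)(u)=u^{\mathsf T}a$. It is injective because $\Omega$ averages quadratics exactly, and $P^OJ=\alpha JO$.

Each $C_{xy}/\alpha$ is a convex combination of symmetric orthogonal matrices. Taking the same combination of the $P^O$ gives symmetric stochastic matrices $P_{xy}=P_{yx}$ with $P_{xy}J=JC_{xy}$. Then $P=(P_{xy}/4)$ is symmetric and stochastic, and

$$P(I_4\otimes J)=(I_4\otimes J)S^0.$$

The embedding $I_4\otimes J$ also intertwines the blockwise gates. Hence $g(B,P)>1$.

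**Step 3: unit weights.** Symmetric stochastic matrices form a rational polytope. We may therefore assume that $P$ has entries $n_{ij}/q$ with integers $n_{ij}$ and $q$.

Replace each node by a group of $2q$ nodes. Put an $n_{ij}$-regular bipartite graph between groups $i\ne j$, and an $n_{ii}$-regular graph inside group $i$. The result is simple and $q$-regular. Its normalized adjacency matrix $S$ acts as $P$ on signals that are constant on groups. Thus $g(B,S)>1$, and Proposition 1(a) applies. ∎

### B. Stable banks of unbounded height

We need two facts, both used again in Appendix D. The first is a theorem of Fejér [13]. For $m\ge2$, take as interpolation nodes $\lambda_1,\dots,\lambda_m$ the points $\pm1$ and the critical points of the Legendre polynomial of degree $m-1$. The Lagrange polynomials, of degree $m-1$, satisfy

$$\ell_k(\lambda_j)=\delta_{kj},\qquad\sum_k\ell_k(\lambda)^2\le1\quad\text{on }[-1,1].\tag{9}$$

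**Lemma 3.** Let $O$ be orthogonal and let $P_k$ be orthogonal projections summing to $I$. Then $\max_k\|TOP_kT^{-1}\|\ge1$ for every invertible $T$.

*Proof.* Call the maximum $r$ and put $Q=T^{\mathsf T}T$. Then $P_kO^{\mathsf T}QOP_k\preceq r^2Q$. Taking the trace against $P_k$ and summing gives $\operatorname{tr}Q\le r^2\operatorname{tr}Q$. ∎

**Construction.** Let $U$ be an $m\times m$ Hadamard matrix with columns $u_k\in\{\pm1\}^m$. Set

$$F(\lambda)=\frac12\sum_k\ell_k(\lambda)^2u_ke_k^{\mathsf T},\qquad\phi(\lambda)=\Big(\frac{1+\lambda}2\Big)^n,\qquad B=\begin{pmatrix}0&F\\\phi^2I&0\end{pmatrix}.$$

Lemma 3 with $O=U/\sqrt m$ gives $h(F)\ge\sqrt m/2$. The product $B(\lambda)B(1)$ is block diagonal with first block $F(\lambda)$. Hence $h(B)^2\ge\sqrt m/2$ for every $n$. It remains to prove stability when $n$ is large in terms of $m$.

**An estimate for smoothed signals.** Fix $S\in\mathcal S_+$. For a signal $z$ with $m$ features, write $z(i)$ for its value at node $i$ and $z_k$ for its $k$-th feature. Put $\bar z_i=\|z(i)\|_\infty$ and $|z|=\|\bar z\|$, so that $|z|\le\|z\|\le\sqrt m\,|z|$.

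We claim that for large $n$, independently of $S$, every $z=\phi(S)z^0$ and every node gate $D$ satisfy

$$\sum_k\|\ell_k(S)Dz_k\|^2\le2|z^0|^2.\tag{10}$$

Fix $k$ and write $z_k=\Gamma\bar z$, where $\Gamma$ is diagonal with entries $\gamma_i\in[-1,1]$. Perron vectors of the connected components give a vector $\psi>0$ with $S\psi\le\psi$. Put $\xi(i)=z(i)/\psi_i$. The triangle inequality gives

$$|\gamma_l-\gamma_i|\,\bar z_l\le2\psi_l\|\xi(l)-\xi(i)\|.$$

Let $W=S^j$, which is nonnegative and satisfies $W\psi\le\psi$. The $i$-th entry of $WDz_k-\Gamma WD\bar z$ is $\sum_lW_{il}D_{ll}(\gamma_l-\gamma_i)\bar z_l$. By Cauchy–Schwarz,

$$\begin{aligned}\|WDz_k-\Gamma WD\bar z\|^2&\le4\sum_{i,l}W_{il}\psi_i\psi_l\|\xi(l)-\xi(i)\|^2\\&\le8\langle z,(I-S^j)z\rangle\le\frac{8j}n\|z^0\|^2.\end{aligned}$$

The last step uses $(1-\lambda^j)\phi(\lambda)^2\le j(1-\lambda)\phi(\lambda)^2\le j/n$ on $[-1,1]$.

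Summing over the monomials of $\ell_k$ yields

$$\|\ell_k(S)Dz_k\|\le\|\ell_k(S)D\bar z\|+c_mn^{-1/2}|z^0|,$$

with $c_m$ depending only on $m$. By (9), $\sum_k\|\ell_k(S)D\bar z\|^2\le|z|^2$. Also $|z|\le|z^0|$, because $\phi(S)$ is an entrywise nonnegative contraction. This proves (10) for large $n$.

**Bounded products.** For node gates $D,D'$, let $\Psi=\phi(S)D'F(S)D\phi(S)$. Take $y^0$ in the dual unit ball of $|\cdot|$, that is, $\sum_i\|y^0(i)\|_1^2\le1$. The signal $y^1(i)=U^{\mathsf T}y^0(i)$ has $|y^1|\le1$. With $y=\phi(S)y^1$, two applications of (10) give

$$\langle y^0,\Psi z^0\rangle=\frac12\sum_k\langle\ell_k(S)D'y_k,\ \ell_k(S)Dz_k\rangle\le|z^0|.$$

So $\Psi$ is a contraction for $|\cdot|$.

Each nonzero block of $D_tB(S)\cdots D_1B(S)$ alternates $F(S)$ and $\phi(S)^2$, separated by gates. It is therefore a product of operators of the form $\Psi$ and two end factors whose norms are bounded in terms of $m$. Proposition 1(b) completes the proof. ∎

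## Appendix D: Proof of Theorem 3

**(a)** Let $C$ be the cyclic shift on $N\ge2K-1$ nodes, and let $S=(C+C^{\mathsf T})/2$. Expand $B(\cos\theta)=\sum_{|k|<K}e^{\mathrm ik\theta}\hat B_k$. The $\hat B_k$ are real, and $B(S)=\sum_kC^k\otimes\hat B_k$. For a word $w$ in these indices, write $\hat B_w=\hat B_{w_t}\cdots\hat B_{w_1}$.

Let $R_1,\dots,R_t$ be diagonal matrices of independent uniform signs. Distinct words give distinct paths from any starting node, and hence orthogonal monomials in the signs. In Frobenius norm,

$$\mathbb E\|R_tB(S)\cdots R_1B(S)\|_F^2=N\sum_{|w|=t}\|\hat B_w\|_F^2.$$

Each product on the left is a signed sum of $2^t$ node-gated products. So for every $r>2g(B,S)$, the series

$$Q=\sum_{t\ge0}r^{-2t}\sum_{|w|=t}\hat B_w^{\mathsf T}\hat B_w$$

converges. It satisfies $Q\succeq I$ and $\sum_k\hat B_k^{\mathsf T}Q\hat B_k\preceq r^2Q$. As in the ellipsoid bounds of [7], Cauchy–Schwarz gives

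$$\|Q^{1/2}B(\lambda)x\|\le\sum_k\|Q^{1/2}\hat B_kx\|\le r\sqrt{2K-1}\,\|Q^{1/2}x\|.$$

Thus $h(B)\le2\sqrt{2K-1}\,g(B,S)$, and Proposition 1(a) applies.

**(b)** Take the $K$ Fejér nodes and their polynomials from (9). Keep either all of them, or only the $m_K$ nodes in $[-1/2,1/2]$. The interior nodes interlace the Legendre zeros, which have the arcsine limit distribution [14]. Hence $m_K=(1/3+o(1))K$. Index the retained nodes by $1,\dots,m$, and let $0<r<\sqrt m$.

Because $f$ is subexponential, we can fix $t$ such that

$$f(Kt)\,(t+2)\sqrt m\,(r/\sqrt m)^t\le\tfrac12.\tag{11}$$

We use two theorems about the free group on $m$ generators.

- Haagerup's inequality [15]: in the regular representation, a linear combination of reduced words of length $t$ has norm at most $t+1$ times the $\ell_2$ norm of its coefficients.
- Haagerup and Thorbjørnsen [16]: there is a sequence of finite-dimensional unitary representations along which the norm of every fixed linear combination of group elements converges to its norm in the regular representation.

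For words of fixed length, this convergence is uniform on the unit sphere of coefficients, by compactness and equicontinuity. So there are unitary matrices $G_1,\dots,G_m$ with

$$\Big\|\sum_{w\in[m]^t}c_wG_{w_t}\cdots G_{w_1}\Big\|\le(t+2)\|c\|_2\quad\text{for all }c.\tag{12}$$

**Construction.** Let $\Phi$ be the unitary $m\times m$ Fourier matrix, and set

$$M_k=\Phi e_ke_k^{\mathsf T}\otimes G_k,\qquad B(\lambda)=r\sum_{k=1}^m\ell_k(\lambda)M_k.$$

We regard the complex feature space as a real space of twice the dimension, which preserves norms.

We have $M_k=OP_k$, where $P_k=e_ke_k^{\mathsf T}\otimes I$ and $O=(\Phi\otimes I)\bigoplus_kG_k$ is unitary. Hence $\|B(\lambda)\|=r\max_k|\ell_k(\lambda)|\le r$. Together with Lemma 3, this gives $h_I(B)=r$ on every interval $I$ containing the retained nodes.

**Bounded products.** For $w\in[m]^t$,

$$M_w:=M_{w_t}\cdots M_{w_1}=\Big(\prod_{s<t}\Phi_{w_{s+1}w_s}\Big)\,\Phi e_{w_t}e_{w_1}^{\mathsf T}\otimes G_{w_t}\cdots G_{w_1}.$$

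The scalar factor has modulus $m^{-(t-1)/2}$. In $\sum_wc_wM_w$, remove the unitary factor $\Phi\otimes I$ and apply (12) to each block, indexed by $(w_t,w_1)$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Therefore

$$\Big\|\sum_wc_wM_w\Big\|\le(t+2)\,m^{-(t-1)/2}\|c\|_2.\tag{13}$$

Now take $S\in\mathcal S_f$ and any node gates. Then

$$D_tB(S)\cdots D_1B(S)=r^t\sum_wE_w\otimes M_w,\qquad E_w=D_t\ell_{w_t}(S)\cdots D_1\ell_{w_1}(S).$$

By (9) and induction, $\sum_wE_w^{\mathsf T}E_w\preceq I$. In particular, $\sum_wE_w(i,j)^2\le1$ for every pair of nodes. By (13), the $(i,j)$ block of the product has norm at most $r^t(t+2)m^{-(t-1)/2}$.

This block vanishes unless $i$ and $j$ are within $Kt$ hops. Each block row and block column thus has at most $f(Kt)$ nonzero blocks. The Schur test and (11) bound the whole product by $1/2$.

Splitting a product of arbitrary length into groups of $t$ factors bounds it by $\max(1,r)^t$, uniformly over $\mathcal S_f$. Proposition 1(b) gives stability. ∎
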